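# How Much Accuracy Does a Larger Budget Buy? Tight Bounds for the Optimal Network Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the optimal network problem we build arcs within a budget so as to minimize the cost of routing flow between all pairs of $n$ nodes. Wong showed that no polynomial-time heuristic has error ratio $n^{1-\varepsilon}$ unless P = NP. We determine how far this improves when the heuristic may spend $\alpha$ times the budget.

Assume P ≠ NP, and suppose that the required flows are positive and differ by a factor of at most $n^p$, for a fixed $p\ge0$. For every fixed integer $\alpha\ge2$, the best exponent of $n$ in the error ratio is exactly $(p+1)/(\alpha-1)$. Thus with unit flows, doubling the budget leaves the exponent at $1$, and tripling it gives $1/2$. For unit flows we determine the exponent as a step function of $\alpha$, except at its jumps. These occur exactly at $\rho_T+1,\rho_T+2,\dots$, where $\rho_T$ is the approximation threshold of the Steiner tree problem. Finally, for unit flows and routing costs equal to construction costs, the best error ratio at budget factor $1+\varepsilon$ is of order $1/\varepsilon$ for small fixed $\varepsilon$.

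## 1. Introduction

This paper concerns heuristics for the optimal network problem that may exceed the construction budget. We are given an undirected network on $n$ nodes and a budget $B$. Each arc $e$ has a routing cost $c_e$ and a construction cost $d_e$, both nonnegative integers. Each ordered pair of distinct nodes has a positive integer required flow $r_{uv}$. A *design* is a connected spanning subnetwork $H$, and $\delta_H$ denotes distance in $H$ under the routing costs. The problem is

$$\text{Minimize}\quad RC(H)=\sum_{u\ne v}r_{uv}\,\delta_H(u,v)\qquad\text{subject to}\quad d(H)=\sum_{e\in H}d_e\le B .$$

We assume that the problem is feasible and that its optimal value $V$ is positive. It is a *$p$-problem* if the largest flow is at most $n^p$ times the smallest. Unit flows correspond to $p=0$. The *triangle inequality* holds if every arc is a shortest route between its ends.

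The problem is NP-hard [13]. For unit flows, Wong [22] proved that the error ratio $n^{1-\varepsilon}$ is NP-hard to attain, while under the triangle inequality every feasible design attains $2n$. For $p\ge3$ he stated the corresponding bounds $n^{p-2}$ and $2n^{p+1}$.

Wong's reduction is from the Steiner tree problem. That problem has good approximations, so his instances become easy when the budget is raised by 40 percent. It is natural to ask whether a modest overrun always removes the difficulty, and what a larger overrun buys.

**Definition:** An *$(\alpha,R)$-heuristic* is a deterministic polynomial-time procedure that returns a design $H$ with $d(H)\le\alpha B$ and $RC(H)\le R\,V$. Here $V$ is the optimum for the original budget. Let $e_p(\alpha)$ be the infimum of the numbers $e$ for which $p$-problems have an $(\alpha,O(n^e))$-heuristic.

Let $\rho_T$ and $\rho_F$ be the infima of the ratios attainable in deterministic polynomial time for the Steiner tree and Steiner forest problems. It is known that $\rho_T\le\ln4$ [5], with a slight recent improvement [24], and that $\rho_F<2$ [2]. Unless P = NP, $\rho_T\ge96/95$ [7].

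Our main result is that, if P ≠ NP, then

$$
e_p(\alpha)=\begin{cases}p+1&\text{for }1\le\alpha<\rho_T+1,\\[2pt] (p+1)/k&\text{for }\rho_F+k-1<\alpha<\rho_T+k,\quad k=2,3,\dots\end{cases}\tag{1}
$$

For $p=0$, the same holds with $\rho_T$ in place of $\rho_F$. The known bounds on $\rho_T$ then give the following values for unit flows.

| Budget factor $\alpha$ | Best exponent |
|---|---|
| 1 to 2.01 | 1 |
| 2.39 to 3.01 | 1/2 |
| 3.39 to 4.01 | 1/3 |

The next section reviews earlier work. The third section proves the lower bound in (1) and then a matching upper bound. The fourth treats the case $c=d$, and the last summarizes what remains open. Throughout, $k$ is a fixed integer and $p,\alpha,\varepsilon$ are fixed rational numbers.

## 2. Previous Work on Heuristics That Exceed the Budget

Most results for two unrelated arc costs allow a logarithmic overrun. Marathe et al. [17] approximate the cost and diameter of a tree within logarithmic factors. Meyerson, Munagala and Plotkin [18] obtain a logarithmic ratio for the sum of construction and routing costs with one sink. For $h$ arbitrary pairs, Gholami and Hajiaghayi [10] recently approximated both costs within $O(\log h)$.

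For a constant overrun, the closest algorithmic result is that of Kapoor and Sarwat [14]. For bounded-diameter spanning trees they obtain cost factor $O(k)$ and diameter factor $O(kn^{1/k})$.

The closest hardness result is that of Chuzhoy, Gupta, Naor and Sinha [8]. Under a complexity assumption slightly stronger than P ≠ NP, they prove $\Omega(\log\log n)$ hardness for the one-sink problem. They use a construction with many priority levels, and encode the levels by geometrically varying lengths and demands. We borrow this encoding. These two works suggest an exponent of order $1/\alpha$. To obtain (1), however, both bounds must account for the budget without losing any constant factor.

We use four published results.

**Fact 1** (label cover [4,21]). For every $s>0$ there are a finite alphabet $\Sigma$ and a polynomial-time map taking a Boolean formula to a bipartite graph $(U,U',E)$, without isolated vertices, with maps $\pi_e:\Sigma\to\Sigma$. A labeling $a:U\cup U'\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(a(u))=a(v)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $s$ of them.

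**Fact 2** (primal-dual method [1,11]). Given arc weights $w\ge0$ and a list of node pairs, one can find in polynomial time a forest $F$ joining every pair, with the following certificate. There are numbers $\mu_X\ge0$, indexed by node sets $X$ that separate some pair, such that $w(F)\le2\sum_X\mu_X$. For each arc $e$, the sets crossed by $e$ have total value at most $w_e$.

**Fact 3** (constrained spanning trees [20]). Suppose that some spanning tree has $d(T)\le B$ and $c(T)\le\ell$. Given $\ell$, one can find in polynomial time a spanning tree with $d(T)\le B$ and $c(T)\le2\ell$.

**Fact 4** (vertex cover in bounded-degree graphs [4,19]). There is a constant $\theta\in(0,1)$ for which the following is NP-hard. Given a graph with $N$ vertices and edges in total, and an integer $\tau$ no larger than its number of vertices, distinguish whether its minimum vertex cover has size at most $\tau$ or at least $\tau+\theta N$.

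## 3. Two Theorems on the Trade-off Between Budget and Accuracy

We begin with the lower bound.

**Theorem 1:** Let $k\ge1$, $p\ge0$ and $\varepsilon>0$. Suppose that $p$-problems satisfying the triangle inequality have an $(\alpha,O(n^{(p+1)/k-\varepsilon}))$-heuristic. Then $\rho_T\le\max(1,\alpha-k)$. In particular, $\alpha\ge\rho_T+k$ unless P = NP.

We shall construct networks in which one well-hidden set of arcs serves $k+1$ classes of nodes at once. A heuristic that cannot find this set must pay for each class separately.

The hiding is done by the following gadget. It combines the set system of Lund and Yannakakis [16] with a recursion in the style of Halperin and Krauthgamer [12]. Related hardness results for paths that collect labels appear in [9].

**Lemma 1:** Fix $\eta\in(0,1)$. From a formula $\varphi$ one can construct in polynomial time a graph $\Gamma$ with two poles, an integer $L$, and a set of at least $(1-\eta)L$ colors. Each node has at most one color, the poles have none, and:

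1. Every simple path between the poles has $L$ arcs.
2. If $\varphi$ is satisfiable, some such path meets every color.
3. If $\varphi$ is unsatisfiable, every such path meets at most $\eta L$ colors.

**Proof:** Put $C=\lceil2/\eta\rceil$ and apply Fact 1 with $s=1/(2C^2)$. Call the members of $\Omega=E\times\{0,1\}^\Sigma$ *letters*. For $u\in U$, $v\in U'$ and $a\in\Sigma$, define

$$A(u,a)=\{(e,x):u\in e,\ x_{\pi_e(a)}=1\},\qquad A(v,a)=\{(e,x):v\in e,\ x_a=0\}.$$

For each vertex $z\in U\cup U'$ form a bundle of parallel paths, one for each label $a$. The path for $a$ has one arc for each letter of $A(z,a)$. Join the bundles in series to obtain $\Gamma_1$.

Simple paths between the poles of $\Gamma_1$ correspond to labelings, and each has $|\Omega|$ arcs. A labeling that satisfies all edges gives a path carrying every letter once.

Suppose that $\varphi$ is unsatisfiable, and take at most $C$ labelings $a_1,a_2,\dots$. Using $a_i$ on $U$ and $a_j$ on $U'$ satisfies at most $s|E|$ edges. Hence for at least half of the edges $e=(u,v)$, the sets $\{\pi_e(a_i(u))\}_i$ and $\{a_j(v)\}_j$ are disjoint. If $x$ is $0$ on the first set and $1$ on the second, none of the paths carries $(e,x)$. Therefore

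$$\text{any } C\text{ or fewer paths together miss a fraction at least }\xi=4^{-C}/2\text{ of the letters.}\tag{2}$$

The arcs of $\Gamma_j$ will carry words of length $j$. To obtain $\Gamma_{j+1}$, replace each arc of $\Gamma_j$ by a copy of $\Gamma_1$, and prefix the word of that arc to every letter in the copy. Choose a constant $t$ with $(1-\xi)^t\le\eta/2$. Every simple pole-to-pole path in $\Gamma_t$ has $|\Omega|^t$ arcs. If $\varphi$ is satisfiable, one of these paths carries every word.

Now let $\varphi$ be unsatisfiable and fix any such path. It induces a path in each $\Gamma_j$. Choose a word of length $t$ uniformly at random. Let $Y_j$ count the arcs of the induced path in $\Gamma_j$ that carry its prefix of length $j$, with $Y_0=1$.

Given this prefix, $Y_{j+1}$ counts the occurrences of a random letter on $Y_j$ paths of $\Gamma_1$. So $(Y_j)$ is a nonnegative martingale, and it ever exceeds $C$ with probability at most $1/C$. By (2), it stays in $[1,C]$ throughout with probability at most $(1-\xi)^t$. Since zero is absorbing, $\Pr(Y_t>0)\le\eta$.

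Finally, subdivide each arc of $\Gamma_t$ into $C$ arcs. If its word is $y$, color the new nodes $(y,1),\dots,(y,C-1)$. With $L=C|\Omega|^t$ there are $(1-1/C)L$ colors, and all three properties follow. □

Let $G_0$ be a Steiner tree instance with unit costs and at least two terminals, and let $B_0$ be a positive integer. Choose one terminal as the *root* $o$. The others are the *terminals of class 0*. Call the arcs of $G_0$ *paid* arcs. For $i=1,\dots,k$, construct $G_i$ from $G_{i-1}$ as follows.

1. Replace every paid arc by $B_{i-1}$ copies of $\Gamma$, numbered $1,\dots,B_{i-1}$, whose poles are the ends of that arc. The arcs of these copies are the new paid arcs.
2. For each number $j$ and color $\omega$, add a *terminal $(j,\omega)$ of class $i$*. Join it by *connectors of class $i$* to all nodes of color $\omega$ in the new copies numbered $j$.
3. Put $B_i=LB_{i-1}$.

In $G_k$ we also add a *hub*. Connectors of class $k$ join it to all other nodes, except the terminals of positive class and the nodes colored in round $k$.

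A set $X$ of paid arcs *solves* $G_i$ if, for every $l\le i$, each terminal of class $l$ can reach $o$ using $X$ and connectors of class at most $l$.

**Lemma 2:**

(a) Suppose that $\varphi$ is satisfiable and $G_0$ has a Steiner tree with at most $B_0$ arcs. Then some connected set of $B_k$ paid arcs of $G_k$ contains $o$, every terminal of class 0, and a neighbor of every other terminal.

(b) From any set $X_k$ solving $G_k$ one can compute a set $X_0$ solving $G_0$. If $\varphi$ is unsatisfiable, then

$$|X_k|/B_k\ \ge\ (1-\eta)^k\,\bigl(|X_0|/B_0+k\bigr).$$

**Proof:** (a) Start with the Steiner tree. In round $i$, map the numbers $1,\dots,B_{i-1}$ onto the arcs of the current set. For each $j$, take a path meeting every color in copy $j$ of the arc assigned to $j$. These paths form a connected set of $B_i$ arcs. It contains all nodes of the previous set and a neighbor of every terminal of class $i$.

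(b) Given $X_i$, let $X_{i-1}$ consist of the paid arcs of $G_{i-1}$ for which $X_i$ contains a pole-to-pole path in some copy. A simple path between nodes of $G_{i-1}$ that avoids connectors of class $i$ can cross a copy only from pole to pole. So $X_{i-1}$ solves $G_{i-1}$.

Let $\varphi$ be unsatisfiable. Choose one simple pole-to-pole path for each arc of $X_{i-1}$. These paths contain $L|X_{i-1}|$ arcs of $X_i$. Call a terminal of class $i$ *untouched* if none of its neighbors lies on a chosen path. By Lemma 1, the number of untouched terminals is at least

$$(1-\eta)LB_{i-1}-\eta L|X_{i-1}|.$$

Each untouched terminal forms a set with its neighbors. These sets are disjoint, exclude $o$, and are crossed only by paid arcs. Contract each set to a point. In the graph formed by $X_i$ and the connectors, take a tree rooted at $o$ that reaches all these points. Their parent arcs are distinct members of $X_i$, and none lies on a chosen path. Hence

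$$|X_i|\ge(1-\eta)L\,\bigl(|X_{i-1}|+B_{i-1}\bigr).$$

Divide by $B_i=LB_{i-1}$ and use induction on $i$. □

**Proof of Theorem 1:** We may assume that $e=(p+1)/k-\varepsilon$ is positive. Let the heuristic have ratio at most $An^e$, and fix $\eta\in(0,1)$.

Take $G_0$ as above, with $B_0$ at most its number of nodes. By the Cook–Levin theorem, construct a formula $\varphi$ that is satisfiable exactly when $G_0$ has a Steiner tree with at most $B_0$ arcs. Build $G_k$ using the gadget for *this* formula. Its number of nodes $N$ is polynomial in the size of $G_0$.

We turn $G_k$ into an optimal network problem with budget $B_k$. Let $W$ be a power of two, specified below. Let $Z$ be the least power of two with $Z^{p+1}\ge W^k$.

- Paid arcs have $d=1$ and $c=0$.
- Connectors of class $i$ have $d=0$ and $c=W^i$.
- The root receives $Z$ new leaves. Each terminal of class $i$ receives $s_i=\min(Z,W^{k-i})$ new leaves. Leaf arcs have $c=d=0$.
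- The flow from a leaf of a class $i$ terminal to a leaf of the root is $W^{k-i}/s_i$. All other flows are one.

Then $Z\le n\le2NZ$, and all flows are integers between $1$ and $Z^p$. So this is a $p$-problem. Every connector has an end at which all non-leaf arcs have the same routing cost, and the triangle inequality follows.

Suppose that $\varphi$ is satisfiable. Build the arcs of Lemma 2(a) and all arcs with $d=0$. A terminal of class $i$ is then within distance $W^i$ of $o$, and every node of $G_k$ is within $2W^k$. The distances of all $n$ nodes to $o$ sum to at most $3NW^k$. One unit of flow for every pair therefore costs at most $2n\cdot3NW^k$. The flows from terminal leaves to root leaves cost at most $ZW^k$ per terminal. Thus

$$V\le13N^2ZW^k.$$

Since $n\le4NW^{k/(p+1)}$, we have $n^e\le(4N)^eW^{1-\varepsilon k/(p+1)}$. We can therefore choose $W$, polynomial in $N$, so that $13N^2An^e<W$. When $\varphi$ is satisfiable, the heuristic must then return a design with

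$$d(H)\le\alpha B_k,\qquad RC(H)<ZW^{k+1}.\tag{3}$$

Next, whatever $\varphi$ may be, the paid arcs of any design satisfying (3) solve $G_k$. For class $k$ this is just connectivity. A terminal of class $i<k$ that needs a higher connector is at distance at least $W^{i+1}$ from $o$. Its leaves send $ZW^{k-i}$ units to the leaves of $o$, which would contradict (3).

Put $\sigma=\alpha(1-\eta)^{-k}-k$, and consider the following test. Run the heuristic for its polynomial time bound.

- If it does not return a design satisfying (3), answer "no." The formula is unsatisfiable.
- Otherwise compute $X_0$ by Lemma 2(b). If $|X_0|\le\sigma B_0$, return a Steiner tree contained in $X_0$.
- Otherwise answer "yes." By Lemma 2(b), the formula is satisfiable.

So the test either returns a Steiner tree with at most $\sigma B_0$ arcs, or decides correctly whether one with at most $B_0$ arcs exists.

Apply the test for $B_0=1,2,\dots$ until the result is not "no." At that point $B_0$ is at most the optimum, so a returned tree is a $\sigma$-approximation. If the result is "yes," then $B_0$ is the optimum. In that case go through the arcs, deleting each one for which the test on the remaining graph says "yes." Stop if a tree is returned. If none is returned, the surviving arcs form an optimal tree.

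This gives ratio $\max(1,\sigma)$ for unit costs. General costs reduce to unit costs at the loss of a factor $1+\eta$. Indeed, an optimum of zero is easily detected. Otherwise guess the largest arc cost $M$ in an optimal tree and delete all dearer arcs. With $n_0$ nodes, round the costs up to positive multiples of $\eta M/n_0$, and subdivide the arcs into pieces of that cost.

Letting $\eta\to0$ gives $\rho_T\le\max(1,\alpha-k)$. The last assertion follows because $\rho_T>1$ unless P = NP. □

We next show that the exponent in Theorem 1 is the right one.

**Theorem 2:** Let $p\ge0$.

(a) There is a $(1,4n^{p+1})$-heuristic for $p$-problems.

(b) Let $k\ge2$ and $\varepsilon>0$. Suppose that Steiner forest has a deterministic polynomial-time $\rho$-approximation, where $1\le\rho\le2$. Then $p$-problems have a

$$\bigl(\rho+k-1+\varepsilon,\ \ n^{(p+1)/k}(\log n)^{O(1)}\bigr)\text{-heuristic}.$$

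For $p=0$, a $\rho$-approximation for Steiner tree suffices. Neither part needs the triangle inequality.

The heuristic builds $k$ forests, for successively smaller samples of the pairs. Each sample provides shortcuts for the one before it. The use of samples with a girth argument follows Charikar and Karagiozova [6]. We need two lemmas: one to keep the cost of each additional forest near $B$, and one to choose the samples.

We work with *lists* of node pairs, in which repeated pairs are distinct items. For a pseudometric $\delta$ and a list of pairs or arcs $S$, let $\delta(S)$ be the sum of the distances between their ends.

**Lemma 3:** Let $S'\subseteq S$ be lists of pairs. Add an artificial *link* of weight zero between the ends of each item of $S'$, and apply Fact 2 to $S$ to obtain $F$. Let $T'$ be a union of simple paths in the original network, one joining each item of $S'$. Let $T\supseteq T'$ be a set of original arcs joining every item of $S$. Then

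$$w(F)\le2w(T)-w(T').$$

**Proof:** A set $X$ with $\mu_X>0$ is crossed by no link. So each of the paths forming $T'$ crosses it an even number of times. Since $T$ crosses $X$, either an arc of $T\setminus T'$ or two distinct arcs of $T'$ cross $X$. Hence $2\sum_X\mu_X\le2w(T\setminus T')+w(T')$. □

**Lemma 4:** Let $S$ be a list of fewer than $2^\ell$ pairs, where $\ell$ is a positive integer. Let $F$ be a forest joining each pair, and let $t$ be a positive integer. In time polynomial in $n,|S|,\ell,t$ one can find sublists $C_1,\dots,C_t$ such that each item belongs to at most $\ell$ of them, and

$$\delta(S)\le\Lambda t\,\bigl(\delta(F)+\delta(C_j)\bigr),\qquad\Lambda=2400\,\ell^4,$$

for every $j$ and every pseudometric $\delta$.

**Proof:** Put $K=24\ell t$. We first construct, for any $X\subseteq S$, a sublist $C(X)\subseteq X$ such that, for all $\delta$,

$$|C(X)|\le\frac{|X|}{2t},\qquad\delta(X)\le100K\ell^2\bigl(\delta(F)+\delta(C(X))\bigr).\tag{4}$$

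The construction is a version of the greedy spanner [3] with capacities.

A *scan* of a list of $s$ items works as follows. In each tree of $F$, take a walk that visits every node and uses each arc at most twice. List the ends of the items, with multiplicity, in order of first visit. Cut this sequence into consecutive *groups* of at least $K$ and fewer than $2K$ ends. A tree containing fewer than $K$ ends gives one small group.

The groups occupy non-overlapping stretches of the walks, so their $\delta$-diameters sum to at most $2\delta(F)$. Regard the items as edges of a multigraph on the groups. Items at small groups are loops, and there are at most $2s/K$ other groups.

We process the items one at a time. A selected item is *open* while it has been used fewer than $K$ times.

1. If the groups of the current item are joined by a simple path of at most $2\ell$ open items, *route* it on that path, using each of them once. Loops use the empty path.
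2. Otherwise, if both groups meet fewer than $48\ell$ selected items, *select* the item.
3. Otherwise, *postpone* it.

At most $2\ell s/K$ selected items cease to be open. Those still open at the end contain no cycle of length at most $2\ell$, since its last item would have been routed. A graph of minimum degree three with no such cycle has at least $2^\ell$ vertices, which exceeds $2s/K$. We can therefore remove all open items by repeatedly deleting a group of degree at most two. So there are at most $4s/K$ open items, and at most $6\ell s/K$ selected items in all.

It follows that at most $s/(4K)$ groups meet $48\ell$ selected items. Hence at most $s/2$ items are postponed.

Each group lies on at most $2K+48\ell K\le50\ell K$ routes. By the triangle inequality for $\delta$, the routed and selected items have total distance at most

$$100\ell K\,\delta(F)+(K+1)\,\delta(\text{selected items}).$$

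Scan $X$, then scan the postponed items with new groups, and continue. There are at most $\ell$ scans. Together they select at most $12\ell|X|/K=|X|/(2t)$ items. Taking these as $C(X)$ proves (4).

Now start with $X=S$. In one *round*, compute successively

$$D_j=C\bigl(X\setminus(D_1\cup\dots\cup D_{j-1})\bigr),\qquad j=1,\dots,t.$$

These lists are disjoint, and their union $X'$ has size at most $|X|/2$. For every $j$, (4) gives

$$\delta(X\setminus X')\le100K\ell^2\bigl(\delta(F)+\delta(D_j)\bigr).$$

Continue with $X'$ in place of $X$. After at most $\ell$ rounds nothing remains. Let $C_j$ be the union of the lists $D_j$ from all rounds. An item enters at most one $C_j$ per round, and summing the last inequality over the rounds completes the proof. □

**Proof of Theorem 2:** If $B=0$, build all free arcs. Otherwise scale the flows so that the smallest is one. Fix an optimal design $H^*$, with distances $\delta^*$. By averaging, some node $o$ has $\sum_v\delta^*(o,v)\le V/n$. A shortest path tree $T^*$ from $o$ in $H^*$ then satisfies

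$$d(T^*)\le B,\qquad 1\le c(T^*)\le V/n.$$

For (a), apply Fact 3 with successive powers of two as the length bound. One trial gives a tree within the budget with $c(T)\le4V/n$. The total flow is at most $n^{p+2}$, so $RC(T)\le4n^{p+1}V$.

For (b), let $S_0$ contain $\lceil r_{uv}\rceil$ copies of each pair $(u,v)$. When $p=0$, instead try every node as $o$, and let $S_0$ contain $n$ copies of each pair $(o,v)$. In both cases, with the correct $o$,

$$|S_0|\le2n^{p+2},\qquad\delta^*(S_0)\le2V,\qquad RC(H)\le2\delta_H(S_0)\ \text{ for every design }H.$$

By trying powers of two, we may assume that we know $V'$ with $V\le V'<2V$. Set

$$\ell=\lfloor\log_2|S_0|\rfloor+1,\quad q=\left\lceil\frac{4k+2}{\varepsilon}\right\rceil,\quad Q=(q\ell)^k,\quad b=\lceil n^{(p+1)/k}\rceil,\quad\lambda=\frac{Bn}{12kqQV'}.$$

Let $w_i=d+\lambda b^ic$. Let $t_0=nb$, and $t_i=b$ for $i\ge1$. We first describe the heuristic with random choices.

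**(H)**

1. For $i=0,\dots,k-2$, perform steps 2 and 3.
2. Put $A_0=\emptyset$. For $j=0,\dots,q-1$, compute the forest $F_j$ of Lemma 3 for the list $S_i$, with links $A_j$ and weights $w_i$. Apply Lemma 4 to $S_i,F_j,t_i$. Obtain $A_{j+1}$ by adding to $A_j$ one of the $t_i$ sublists, chosen uniformly.
3. Choose $J$ uniformly from $\{0,\dots,q-1\}$. Let $E_i$ be the original arcs of $F_J$. Put $S'_{i+1}=A_J$ and $S_{i+1}=A_{J+1}$.
4. Let $E_{k-1}$ be a $\rho$-approximate Steiner forest for $S_{k-1}$ under $w_{k-1}$. Return $H=E_0\cup\dots\cup E_{k-1}$.

When $p=0$, all pairs contain $o$, so step 4 is a Steiner tree problem. By downward induction, $H$ joins every pair of every $S_i$. It is therefore a design.

Since $k$ and $q$ are constants, the random choices have polynomially many outcomes. The deterministic heuristic tries all outcomes and all guesses. It keeps the best design of construction cost at most $(\rho+k-1+\varepsilon)B$. It remains to exhibit a good outcome.

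Fix a shortest simple path in $H^*$ for every pair, and let $T(S)$ be the union of these paths over a list $S$. For $i\ge1$ put $T_i=T(S_i)$ and $T'_i=T(S'_i)$. Put $T_0=T^*\cup T_1$. Then $T'_{i+1}\subseteq T_{i+1}\subseteq T_i\subseteq H^*$, and $T_i$ joins every pair of $S_i$.

For $i\ge1$, an item of $S_0$ belongs to $S_i$ with probability at most $Q/(nb^i)$. Consequently

$$\mathbb E\sum_{i=0}^{k-1}b^ic(T_i)\le\frac{3kQV}{n},\qquad\mathbb E\,|S_{k-1}|\le2Qb.$$

In each execution of step 2, the $q$ increments $d(T(A_{j+1}))-d(T(A_j))$ are nonnegative and sum to at most $B$. The choice of $J$ therefore gives

$$\mathbb E\sum_{i=1}^{k-1}\bigl(d(T_i)-d(T'_i)\bigr)\le kB/q.$$

By Markov's inequality, in some outcome all three quantities are at most four times these bounds. Fix this outcome, and write $x_i=d(T_i)\le B$, $x'_i=d(T'_i)$ and $y_i=\lambda b^ic(T_i)$. Then

$$\sum_iy_i\le B/q,\qquad|S_{k-1}|\le8Qb,\qquad\sum_{i\ge1}(x_i-x'_i)\le4kB/q.$$

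We first bound the construction cost. Lemma 3 and step 4 give

$$w_i(E_i)\le2x_i-x'_{i+1}+2y_i\quad(i\le k-2),\qquad w_{k-1}(E_{k-1})\le\rho\,(x_{k-1}+y_{k-1}).\tag{5}$$

Adding these inequalities,

$$
\begin{aligned}
d(H)&\le\rho x_{k-1}+\sum_{i=0}^{k-2}(2x_i-x_{i+1})+\varepsilon B\\
&=(\rho-1)x_{k-1}+x_0+\sum_{i=0}^{k-2}x_i+\varepsilon B\ \le\ (\rho+k-1+\varepsilon)B.
\end{aligned}
$$

We now bound the routing cost. By (5), $w_i(E_i)\le4B$ for every $i$. Hence

$$c(E_i)\le\frac{4B}{\lambda b^i}\le\frac{M}{nb^i},\qquad\text{where }M=96kqQV.$$

At level $i\le k-2$, both the links of $F_J$ and the sublist chosen for $F_J$ belong to $S_{i+1}$. Lemma 4, applied to $\delta_H$, gives

$$\delta_H(S_i)\le\Lambda t_i\bigl(c(E_i)+2\delta_H(S_{i+1})\bigr).$$

Also $\delta_H(S_{k-1})\le|S_{k-1}|\,c(E_{k-1})$. Put $z_0=\delta_H(S_0)$, and $z_i=nb^i\delta_H(S_i)$ for $i\ge1$. These inequalities yield

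$$z_i\le\Lambda bM+2\Lambda z_{i+1},\qquad z_{k-1}\le8QbM.$$

Thus $z_i+bM\le2\Lambda(z_{i+1}+bM)$, and

$$RC(H)\le2z_0\le2(2\Lambda)^{k-1}(8Q+1)\,bM\le n^{(p+1)/k}(\log n)^{O(1)}\,V.\qquad\square$$

Theorems 1 and 2 together prove (1), including its sharper form for $p=0$. If P ≠ NP, then $\rho_F<2$ and $\rho_T>1$ place the integer $k+1$ in the interval with exponent $(p+1)/k$. Therefore

$$e_p(\alpha)=\frac{p+1}{\alpha-1}\qquad\text{for every integer }\alpha\ge2.$$

The case $k=1$ also closes the gap between Wong's exponents $p-2$ and $p+1$. His upper exponent is the correct one, even with twice the budget.

## 4. A Lower Bound for a Special Case of the Optimal Network Problem

Wong observed that most early computational work assumed unit flows and $c=d$, which his reduction does not cover. In this case a small overrun is already enough for a constant ratio.

For any root, Khuller, Raghavachari and Young [15] construct a spanning tree that costs at most $1+\varepsilon$ times the minimum and stretches distances from the root by at most $1+2/\varepsilon$. Choose the root with the least sum of distances in the full network. This sum is at most $V/n$, so we obtain a $(1+\varepsilon,\,2+4/\varepsilon)$-heuristic. Such trade-offs were studied by Wu, Chao and Tang [23].

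This construction does not even consult the budget. We show that a heuristic which does can improve on it by at most a constant factor.

**Theorem 3:** There is an absolute constant $\gamma>0$ with the following property. Unless P = NP, for no fixed $\varepsilon\in(0,\gamma]$ is there a $(1+\varepsilon,\gamma/\varepsilon)$-heuristic for problems with unit flows and $c=d$.

**Proof:** Take an instance of Fact 4 with $m$ edges. Put

$$\gamma=\theta^2/768,\qquad a=\lceil4/\theta\rceil,\qquad g=\lfloor\theta/(8\varepsilon)\rfloor\ge1,\qquad Z=(ag)^2.$$

Create a root $o$ and one node for each of the $N$ vertices and edges. *Shortcuts* of cost $a$ join $o$ to every vertex node, and every vertex node to its incident edge nodes. In addition, join each of the $N$ nodes to $o$ by its own *long path* of $ag$ unit-cost arcs. Using arcs of cost zero, attach $Z$ leaves to each edge node and $NZ$ leaves to $o$. Then $n\le4NZ$. The budget is

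$$B=Nag+a(\tau+m)\le2Nag.$$

Suppose that there is a cover of size at most $\tau$. Build all long paths and leaf arcs, the shortcuts from $o$ to the cover, and one shortcut from each edge node to the cover. The distances to $o$ sum to at most $N(ag)^2+2aNZ\le3aNZ$. Hence

$$V\le24aN^2Z^2.\tag{6}$$

Suppose instead that every cover has size at least $\tau+\theta N$, and let $H$ be a design of cost at most $(1+\varepsilon)B$. Being connected, $H$ omits at most one arc of each long path. Its number of shortcuts is therefore at most

$$\tau+m+(N+\varepsilon B)/a\le\tau+m+\theta N/2.$$

Let $f$ edge nodes be unable to reach $o$ by shortcuts of $H$ alone. The vertex nodes that can reach $o$ in this way cover the other $m-f$ edges. So there are at least $\tau+\theta N-f$ of these vertex nodes. Connecting them and the $m-f$ edge nodes to $o$ takes at least $\tau+m+\theta N-2f$ shortcuts. It follows that $f\ge\theta N/4$.

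Each of the $f$ nodes must traverse an entire long path to reach $o$. Counting only the flows between their leaves and those of $o$,

$$RC(H)\ge2\cdot fZ\cdot NZ\cdot ag\ge\tfrac12\theta g\,aN^2Z^2.$$

This is at least $\theta g/48$ times the bound (6), and $\theta g/48>\gamma/\varepsilon$. The supposed heuristic would therefore distinguish the two cases of Fact 4. □

## 5. Conclusions

Unless P = NP, the difficulty found by Wong survives every constant overrun of the budget: the error ratio remains a positive power of $n$. For $p$-problems we have found that power at every integer budget factor.

For unit flows, the exponent falls in steps through $1,1/2,1/3,\dots$, and successive steps are exactly one budget apart. Their position is fixed by the Steiner tree threshold. Any improvement in the known upper or lower bound for $\rho_T$ therefore narrows the location of every step by the same amount. When also $c=d$, the behavior is different, and the best ratio at a small fixed overrun $\varepsilon$ is $\Theta(1/\varepsilon)$.

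Two questions remain. For unit flows, we have not determined the exponent at the jump points $\alpha=\rho_T+k$. For $p>0$, we have not determined it on the intervals $\rho_T+k\le\alpha\le\rho_F+k$, where our theorems place it between $(p+1)/(k+1)$ and $(p+1)/k$.

## REFERENCES

[1] Agrawal, A., Klein, P., and Ravi, R., "When Trees Collide: An Approximation Algorithm for the Generalized Steiner Problem on Networks," *SIAM J. Comput.*, Vol. 24, 1995.

[2] Ahmadi, A., Gholami, I., Hajiaghayi, M., Jabbarzade, P., and Mahdavi, M., "Breaking a Long-Standing Barrier: 2−ε Approximation for Steiner Forest," *Proc. FOCS*, 2025.

[3] Althöfer, I., Das, G., Dobkin, D., Joseph, D., and Soares, J., "On Sparse Spanners of Weighted Graphs," *Discrete Comput. Geom.*, Vol. 9, 1993.

[4] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M., "Proof Verification and the Hardness of Approximation Problems," *J. ACM*, Vol. 45, 1998.

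[5] Byrka, J., Grandoni, F., Rothvoß, T., and Sanità, L., "Steiner Tree Approximation via Iterative Randomized Rounding," *J. ACM*, Vol. 60, 2013.

[6] Charikar, M., and Karagiozova, A., "On Non-Uniform Multicommodity Buy-at-Bulk Network Design," *Proc. STOC*, 2005.

[7] Chlebík, M., and Chlebíková, J., "The Steiner Tree Problem on Graphs: Inapproximability Results," *Theoret. Comput. Sci.*, Vol. 406, 2008.

[8] Chuzhoy, J., Gupta, A., Naor, J., and Sinha, A., "On the Approximability of Some Network Design Problems," *ACM Trans. Algorithms*, Vol. 4, 2008.

[9] Couëtoux, B., Nakache, E., and Vaxès, Y., "The Maximum Labeled Path Problem," *Algorithmica*, Vol. 78, 2017.

[10] Gholami, I., and Hajiaghayi, M., "Nonuniform Buy-at-Bulk Network Design: Tight Approximation and LP Integrality Gap," arXiv:2611.06894, 2026.

[11] Goemans, M. X., and Williamson, D. P., "A General Approximation Technique for Constrained Forest Problems," *SIAM J. Comput.*, Vol. 24, 1995.

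[12] Halperin, E., and Krauthgamer, R., "Polylogarithmic Inapproximability," *Proc. STOC*, 2003.

[13] Johnson, D. S., Lenstra, J. K., and Rinnooy Kan, A. H. G., "The Complexity of the Network Design Problem," *Networks*, Vol. 8, 1978.

[14] Kapoor, S., and Sarwat, M., "Bounded-Diameter Minimum-Cost Graph Problems," *Theory Comput. Syst.*, Vol. 41, 2007.

[15] Khuller, S., Raghavachari, B., and Young, N., "Balancing Minimum Spanning Trees and Shortest-Path Trees," *Algorithmica*, Vol. 14, 1995.

[16] Lund, C., and Yannakakis, M., "On the Hardness of Approximating Minimization Problems," *J. ACM*, Vol. 41, 1994.

[17] Marathe, M. V., Ravi, R., Sundaram, R., Ravi, S. S., Rosenkrantz, D. J., and Hunt, H. B., "Bicriteria Network Design Problems," *J. Algorithms*, Vol. 28, 1998.

[18] Meyerson, A., Munagala, K., and Plotkin, S., "Cost-Distance: Two Metric Network Design," *SIAM J. Comput.*, Vol. 38, 2008.

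[19] Papadimitriou, C. H., and Yannakakis, M., "Optimization, Approximation, and Complexity Classes," *J. Comput. System Sci.*, Vol. 43, 1991.

[20] Ravi, R., and Goemans, M. X., "The Constrained Minimum Spanning Tree Problem," *Proc. SWAT*, 1996.

[21] Raz, R., "A Parallel Repetition Theorem," *SIAM J. Comput.*, Vol. 27, 1998.

[22] Wong, R. T., "Worst-Case Analysis of Network Design Problem Heuristics," Working Paper OR 085-78, M.I.T. Operations Research Center, 1978.

[23] Wu, B. Y., Chao, K.-M., and Tang, C. Y., "Light Graphs with Small Routing Cost," *Networks*, Vol. 39, 2002.

[24] "From Steiner Forest to Steiner Tree: Breaking the ln 4 Barrier," arXiv:2612.21415, 2026.
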